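# Trading Depth for Temperature in Transformers that Increment

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi and Gupta showed that multiplying attention logits by $\tau=\beta\ln n$ lets a depth-two transformer without positional encodings sort sequences whose length is exponential in its bit precision. In their experiments the same device improved a second task, adding one to an $n$-digit number, but accuracy there still collapsed at twice the training length. We ask how large $\tau$ must be for that task.

For transformers of constant depth $L\ge2$ and polylogarithmic width and precision, the answer is $n^{2/(L-1)}$, up to polylogarithmic factors. Below this threshold, every such network has two inputs that it cannot tell apart under any continuation, so neither hints nor scratchpads can help. Above it, a network of constant width solves the task directly. At constant width and logarithmic precision, we also show that accuracy on uniformly random numbers tends to zero unless $\tau\ge n^{1/(2L-2)-o(1)}$. The same bounds hold for copying and reversal.

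## 1 Introduction

Transformers trained on short instances of a task often fail on long ones. One cause is that softmax attention spreads out as the context grows. A common remedy is to multiply the logits by an *inverse temperature* $\tau$ that grows with the input length $n$. The usual choice is $\tau=\Theta(\log n)$, which lets one key with a constant advantage outweigh $n$ others.

Awasthi and Gupta (2023) study this remedy, together with auxiliary training tasks that they call *hints*, in causal transformers without positional encodings. For sorting, both ideas work well, and they give a depth-two construction with $\tau=3\ln n$. For incrementing, the outcome is different. Their depth-four models are trained on up to 10 digits. On 20 digits they reach 0.3% accuracy with standard training, 0.5% with hints, and 4% with the tempered softmax. They give no construction for this task.

This raises a question: *is $\beta\ln n$ the right schedule for incrementing, and if not, what is?* One might expect any schedule to work. A causal transformer can compute its own position, its MLPs can amplify small differences, and a scratchpad gives it unlimited time.

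We show that the right schedule is polynomial, and we determine the exponent at every depth:
$$\tau=n^{2/(L-1)}\quad\text{up to polylogarithmic factors.}$$
The lower bound allows ReLU, GELU, layer normalization, quasi-polynomial weights chosen separately for each $n$, and scratchpads of any length. It comes from a square-root law: each block after the first can refine the network's view of position by a factor of about $\sqrt\tau$, and no more.

The hard inputs for this bound are highly structured, whereas Awasthi and Gupta test on random numbers. We therefore give a second argument, which shows that a polynomial $\tau$ is necessary on random inputs too.

## 2 Related Work

Chiang and Cholak (2022) proposed logarithmic scaling, and Veličković et al. (2024) analyze the dispersion it addresses. Yang et al. (2024) show that polynomial inverse temperatures suffice to simulate broad classes of hard attention. Our construction uses the parabolic table lookup found there and in Barceló et al. (2024). It also recovers position from a start symbol, as in Kazemnejad et al. (2023).

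Several works show that distinct inputs can have nearby representations (Hahn, 2020; Barbero et al., 2024; Pasten et al., 2025; Xiang, 2026). These results concern fixed networks, and their rates are qualitative or inverse-polynomial. Differences of inverse-polynomial size can be amplified by polynomial weights, so they do not settle our question. In the other direction, Nikolaou et al. (2025) prove that transformers are generically injective in exact arithmetic. Yin and Gao (2026) recover an input without positional encodings, using continuous feedback and polynomially many bits.

Barriers to copying and retrieval are also known in idealized models of length generalization based on the language C-RASP, with and without chain of thought (Huang et al., 2025; Jiang et al., 2025; Kraus et al., 2026). Guo et al. (2026) prove a copying lower bound that rests on rounding inside attention sums. Our bounds concern exact softmax and hold however the weights were obtained. We know of no earlier matching bounds on temperature as a function of depth for these tasks.

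Our proofs borrow several tools. Shrinking a family of inputs layer by layer resembles the cropping argument of Yang, Cadilhac and Chiang (2025). Sets with equal power sums come from the Prouhet–Tarry–Escott problem (see Borwein and Ingalls, 1994). Subsequence counts are the $k$-decks of sequence reconstruction (Krasikov and Roditty, 1997). Touching a function by a parabola is the classical device behind the Alexandrov–Bakelman–Pucci estimate.

## 3 Incrementing

The prompt is $\triangleright\,x_1\cdots x_n\,\bot$, where $\triangleright$ is a start symbol, the $x_i$ are decimal digits, and $\bot$ ends the input. The answer lists the digits of $x+1 \bmod 10^n$, least significant first. For example, the answer to $\triangleright123\bot$ is $421$.

In the lower bounds, the network may generate any text, provided a fixed rule reads the answer from that text. This covers scratchpads and the carry hints of Awasthi and Gupta. We say that the network answers $x$ *with margin* $\gamma$ if greedy decoding gives the right answer and, at every step, the top score exceeds all others by more than $\gamma$.

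### 3.1 Tempered Transformers

A *position-wise map* is a composition of at most $c$ stages. Each stage is either affine or applies to each coordinate one of the gates
$$t,\qquad \mathrm{ReLU}(t),\qquad \mathrm{GELU}(t),\qquad t^2,\qquad (\mathrm{ReLU}(t)+\theta)^{-1/2}\quad(\theta>0).$$
Squares give products. Hence these maps include MLPs, gated MLPs, residual connections, and layer normalization with stabilizer $\theta$.

The initial state at a position depends only on its token. In each of $L$ blocks, each head computes $\mathbf q_i,\mathbf k_i,\mathbf v_i$ from the state at position $i$ by position-wise maps, and outputs
$$\frac{\sum_{j\le i}e^{\tau\langle \mathbf q_i,\mathbf k_j\rangle}\mathbf v_j}{\sum_{j\le i}e^{\tau\langle \mathbf q_i,\mathbf k_j\rangle}}.$$
The new state is a position-wise map of the old state and the head outputs. A last position-wise map gives the next-token scores. Arithmetic is exact.

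To fix the scale of $\tau\ge1$, we require $\|\mathbf q_i\|_2,\|\mathbf k_i\|_2\le1$ on all strings. A network with fixed weights has bounded queries and keys, so after rescaling the schedule $\beta\ln n$ becomes $\tau=O(\log n)$.

The *width* is the largest of the dimensions and the number of heads. The network has *size* $S\ge2$ if its width is at most $S$, and $\tau$, every parameter and every $1/\theta$ are at most $2^S$ in absolute value. Throughout, $L\ge2$ and $c$ are constants.

## 4 Interpreting the Temperature

This section is informal. The proofs are in the appendices.

**What one block can do.** Place $m$ keys evenly on a parabola inside the unit ball. A query can prefer any one of them to its neighbors by about $1/m^2$. So a head can select from a table of about $\sqrt\tau$ entries, and this lets it extract one base-$\sqrt\tau$ digit of a position. The first block computes the position, the next $L-2$ blocks split it into $L-1$ digits, and the last block matches those digits. This addresses about $\tau^{(L-1)/2}$ positions.

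**Why it can do no more.** Consider a stretch of input built from two words of equal length. We maintain that each activation there is nearly a low-degree polynomial in the position. An MLP preserves this on a sub-stretch that is only polylogarithmically shorter.

For attention, the largest logit may vary by $\tau$ along the stretch. But softmax ignores a common shift of the logits. At a well-chosen point, subtracting the winning logit leaves the maximum flat to first order. We therefore need to shrink the stretch only by $\sqrt\tau$.

Finally, two arrangements of the words with equal power sums give equal sums of low-degree polynomials. Later positions cannot distinguish them, and they become the two words for the next block.

## 5 Theoretical Analysis

We begin with the construction. Its position-wise maps use only ReLUs and squares, in an absolute constant number $c_0$ of stages.

**Theorem 5.1.** *For every $L\ge2$ and $n\ge2$, there is a depth-$L$ transformer of width $O(L)$, with parameters bounded by $n^{O(1)}$ and*
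$$\tau=O\big(n^{2/(L-1)}\log n\big),$$
*that increments every $n$-digit input with margin $1$ and no scratchpad. With one more block, a single such network handles all lengths up to $n$.*

Our main result is that this cannot be improved beyond polylogarithmic factors.

**Theorem 5.2.** *There is a constant $C=C(L,c)$ with the following property. Consider a depth-$L$ transformer of size $S$, and suppose that*
$$S^C\,\tau^{(L-1)/2}\le n\le2^S.$$
*Then there are distinct $x,x'\in\{1,2\}^n$ such that, for every nonempty string $z$, the scores after $\triangleright xz$ and after $\triangleright x'z$ differ by at most $2^{-S}$ in each coordinate.*

If the network answers $x$ with margin $2^{1-S}$, then it generates the same text on $x'$, and is wrong there. Together the two theorems give the tradeoff.

**Corollary 5.3.** *Fix $c\ge c_0$ and $a>1$, and let $S=(\log n)^a$. The least $\tau$ at which a depth-$L$ transformer of size $S$ increments all $n$-digit inputs with margin $2^{1-S}$ is $n^{2/(L-1)}$, up to a factor $(\log n)^{O(1)}$. This holds with or without a scratchpad.*

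Next we turn to random inputs.

**Theorem 5.4.** *Fix $A,\varepsilon>0$ and a width. For each $n$, take a depth-$L$ transformer of that width in which every parameter and every $1/\theta$ is at most $n^A$ in absolute value, and $\tau^{2(L-1)}\le n^{1-\varepsilon}$. Then the fraction of $n$-digit inputs that it answers with margin $n^{-A}$ tends to zero.*

**Algorithmic Implications.** With $\tau=O(\log n)$, Theorem 5.2 applies for some $S=n^{\Omega(1)}$. Every fixed network with this schedule therefore has two length-$n$ prompts whose scores stay within $2^{-n^{\Omega(1)}}$ under all continuations. Incrementing with the logarithmic schedule thus needs polynomially many dimensions or bits, whereas sorting needs only logarithmically many bits.

A training hint changes which weights are learned, so it cannot remove this obstruction. Sampling does not remove it either: the first $t$ tokens sampled on $x$ and on $x'$ are within $t2^{-S}$ in total variation. What does help is depth or a steeper schedule. At the depth $L=4$ used by Awasthi and Gupta, the threshold is $\tau\approx n^{2/3}$.

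## 6 The Tradeoff for Other Problems

The lower bounds use only that distinct inputs have distinct answers. They therefore apply to copying, to reversal, and to the carry-hint task itself. The construction also solves reversal, by dropping the carry, and copying, by further changing the address at output position $t$ to $t-n$. So these two tasks have the same threshold as incrementing.

Since $z$ is arbitrary, Theorem 5.2 also covers tasks with two operands. For addition, let $z$ contain a fixed second summand. For string equality, let $z$ contain $x$ as the second string.

The strings $x,x'$ in our proof are permutations of each other. This is why the theorem poses no obstacle to sorting.

## 7 Discussion and Limitations

Our results are asymptotic, and the constant $C$ is not optimized. They show that the logarithmic schedule must eventually fail on incrementing. They do not predict failure at 20 digits in a model of width 1024.

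The lower bounds use the absence of positional encodings and the constant depth of the position-wise maps. An MLP of logarithmic depth could extract the bits of a position by itself. The construction uses a start symbol and MLPs with several hidden layers. The lower bounds allow both and need neither.

Two exponents remain undetermined. On random inputs, the exponent lies between $1/(2L-2)$ and $2/(L-1)$. For one network that handles all lengths up to $n$ with no length-dependent parameter, it lies between $2/(L-1)$ and $2/(L-2)$ when $L\ge3$.

## A Formal Construction [Proof of Theorem 5.1]

### A.1 Notation

The start symbol is at position $0$ and the delimiter is at position $n+1$. Only positions $t\le2n+1$ matter. Let $m=\lceil(n+1)^{1/(L-1)}\rceil$ and $\lambda=3A\ln n$, where $A$ is a large constant.

For an integer $z$, the indicator $[z\ge0]$ equals $\mathrm{ReLU}(z+1)-\mathrm{ReLU}(z)$. ReLUs also compute minima, maxima and the median of three numbers. The state keeps a one-hot encoding of the token and all quantities computed so far. We describe ideal values first and bound the errors in Section A.5.

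### A.2 Block #1

One head gives logit $A\ln n$ and value $0$ to $\triangleright$. It gives logit $0$ and value $n^A$ to every other token. Its output at position $t$ is $n^At/(n^A+t)$, which is within $t^2n^{-A}$ of the ideal value $t$.

From $t$ we compute a flag and an address:
$$f(t)=[t\ge n+1],\qquad \pi(t)=\min(t,\,2n+1-t)\in\{0,\dots,n\}.$$
At an input position, the address is the position itself. From the delimiter on, it is the position of the input symbol needed next.

### A.3 Blocks #2 to #(L−1)

These blocks write $\pi(t)<m^{L-1}$ in base $m$. For $P=m^{L-2},\dots,m$ in turn, a block receives an integer remainder $0\le\rho<mP$, initially $\pi(t)$. It computes $\lfloor\xi\rfloor$ for $\xi=\rho/P$ and passes on $\rho-P\lfloor\xi\rfloor$. The last remainder is the last digit.

Put $\mu_j=\min(j,m)$. There is one head for each shift $\delta\in\{0,\frac13,\frac23\}$, with value $\mu_j$ and logit
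$$\lambda\big(2(\xi-\delta)\mu_j-\mu_j^2\big).$$
Up to a term independent of $j$, this logit is $-\lambda(\xi-\delta-\mu_j)^2$.

For at least two shifts, $\xi-\delta$ is at distance at least $\frac16$ from $\mathbb Z+\frac12$. For such a shift, let $a$ be the nonnegative integer nearest to $\xi-\delta$. Position $a$ is visible and has $\mu_a=a$, because $a\le\lceil\xi\rceil\le\min(t,m)$. Every position with $\mu_j\ne a$ has a logit smaller by at least $\lambda/3$. So the ideal output is $a$. Since $|a-\xi|\le1$,
$$\lfloor\xi\rfloor=a-1+[\rho\ge aP]+[\rho\ge(a+1)P].$$
Apply the ReLU form of this expression to all three head outputs and take the median. Two of the three results equal $\lfloor\xi\rfloor$, so the median does too.

### A.4 Block #L and the Decoding Layer

Let $\mathbf d(t)$ be the digit vector of $\pi(t)$, and consider $t\ge n+1$. The first head has logit
$$\lambda\big(2\langle\mathbf d(t),\mathbf d(j)\rangle-\|\mathbf d(j)\|^2-f(j)\big).$$
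This is maximized at $j=2n+1-t$, with a gap of at least $\lambda$. The head returns the one-hot vector $o$ of the token there.

The carry is $1$ exactly when all digits output so far are $0$. Let $g_j$ indicate a nonzero digit after the delimiter. A second head, with logit $\lambda g_j$ and value $g_j$, returns $g=1-\text{carry}$.

Give the digit $a$ the score
$$2\,\mathrm{ReLU}(o_a+g-1)+2\,\mathrm{ReLU}(o_{a-1}-g),$$
with indices modulo $10$. Give $\bot$, which ends the output, the score $2o_\triangleright$, and give all other symbols score $0$. The correct symbol then has score $2$ and the rest have score $0$.

### A.5 Normalization and Errors

Every logit above is $\lambda m^2$ times an inner product of vectors with $O(L)$ coordinates, each of size $O(L)$. Clip the coordinates to that range and rescale. Then queries and keys have norm at most $1$ on all strings, and $\tau=O(\lambda m^2)$.

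On ideal inputs, each head is within $n^{-A+O(1)}$ of its ideal output. (For a head in Section A.3 with a bad shift, we take its exact output as ideal.) Every operation after the first attention layer has Lipschitz constant at most $A\,n^{O(1)}$ near the ideal values, with an exponent independent of $A$. The final error is thus at most $A^{O(1)}n^{-A+O(1)}$, which is below $1/4$ for large $A$.

To handle every length $n'\le n$, insert one block after the first. Its head gives logit $\lambda$ and value $(1,j)$ to a delimiter at position $j$, and logit and value zero to other tokens. Its ideal output $(f,p)$ is $(0,0)$ before the delimiter and $(1,n'+1)$ from there on. Use this $f$ and $\pi=t+2p-f\cdot(2t+1)$. ∎

## B Colliding Inputs [Proof of Theorem 5.2]

### B.1 Notation

Let $b=S^{C_0}$ and $K=b^3$, where $C_0$ is a large constant. All implicit constants depend only on $L$ and $c$. We use three size classes:

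- $\mathrm{poly}$ denotes a quantity at most $b^{O(1)}$.
- A quantity is *moderate* if it is at most $2^{S^{O(1)}}$.
- A quantity is *negligible* if it is at most $2^{-b}$ times a $\mathrm{poly}$ factor and a moderate factor.

We write $\approx$ for equality up to a negligible error. For large $C_0$, the negligible quantities below are at most $2^{-S}$ and the moderate ones are at most $2^b$. A hypothesis such as $M\ge\mathrm{poly}$ means that $M$ exceeds a suitable fixed power of $b$. We choose $C$ after $C_0$.

The length $n$ is moderate. So is every activation, since attention takes averages. Each stage has a moderate Lipschitz constant on moderate inputs. Changing all logits and values of a head by at most $\delta$ changes its output by at most $\delta(1+2\max_j\|\mathbf v_j\|)$, whatever the context length. Hence negligible errors stay negligible throughout the network.

### B.2 Three Facts about Polynomials

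The *oscillation* of a real function is its maximum minus its minimum.

**Lemma B.1.** *Let $s$ be a real polynomial of degree at most $D$ whose oscillation on $[0,M]$ is at most $\Lambda$, where $\Lambda\ge1$. Let $y\in[0,M]$ and $\zeta\in\mathbb C$, with $\rho=2D^2|\zeta|/M\le1$. Then*
$$|s(y+\zeta)-s(y)|\le2\Lambda\rho,\qquad|s(y+\zeta)-s(y)-s'(y)\zeta|\le\Lambda\rho^2.\tag{1}$$
*Moreover, if $|\zeta|\le r\le M/(2D^2\sqrt\Lambda)$, then*
$$\operatorname{Re}s(y+\zeta)\le\max\{s(y-r),s(y+r)\}+2.\tag{2}$$

*Proof.* Markov's inequality for polynomials gives $|s^{(i)}|\le\Lambda(2D^2/M)^i$ on $[0,M]$ for $i\ge1$. Summing the Taylor series gives (1). On the disc of radius $r$, it follows that $s$ is within $1$ of its tangent line at $y$. The real part of that line is largest at $y-r$ or $y+r$, which gives (2). ∎

Markov's inequality has one more consequence. If $M\ge4D^2$ is an integer, a degree-$D$ polynomial bounded by $E$ at the integers of $[0,M]$ is bounded by $2E$ on $[0,M]$. By (1), it is then $O(E)$ within complex distance $M/(2D^2)$ of that interval. The same holds for vector polynomials.

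The second fact is *Cauchy's estimate*. If $f$ is analytic and bounded by $E$ on a disc, then its degree-$d$ Taylor polynomial is within $2^{-d}E$ of $f$ on the concentric disc of half the radius.

**Lemma B.2.** *There are distinct $U,V\in\{0,1\}^K$, indexed from $0$ and each containing both bits, with the following property. If $\sigma\in\{0,1\}$ and $f$ is analytic and bounded by $E$ on $|\zeta|\le2K$, then*
$$\Big|\sum_{i:U_i=\sigma}f(i)-\sum_{i:V_i=\sigma}f(i)\Big|\le2K\,2^{-b}E.$$

*Proof.* The power sums of orders $0,\dots,b$ of a subset of $\{0,\dots,K-1\}$ take at most $(2K)^{(b+1)^2}<2^K$ joint values. So two distinct subsets share them, and so do their complements. The two subsets have equal size, so neither is empty or full. Let $U,V$ be their indicator vectors. The two sums agree for polynomials of degree at most $b$, and Cauchy's estimate bounds the remainder. ∎

### B.3 Windows

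A *window of length $M$* is a family of inputs
$$x(w)=p\,u^{w_0}u^{w_1}\cdots u^{w_M}\,p'\in\{1,2\}^n,\qquad w\in\{0,1\}^{M+1}.$$
Here $p,p'$ are fixed strings, and $u^0\ne u^1$ are words of the same length, which is $\mathrm{poly}$. A position inside $u^{w_y}$ has *slot* $y$. Its *type* consists of the bit $w_y$ and its offset in that word. There are $\mathrm{poly}$ types.

An activation is *tame* on the window if two conditions hold.

1. For each type $\alpha$ there is a polynomial $f_\alpha$ of degree $\mathrm{poly}$ such that, for all $w$, the activation at a position of slot $y$ and type $\alpha$ is $\approx f_\alpha(y)$.
2. At each position of $\triangleright x(w)z$ after the last slot, the activation changes negligibly when $w$ changes, uniformly in $z$.

By causality, activations before the first slot do not depend on $w$. The token embedding is tame on the initial window, which has $u^0=1$, $u^1=2$ and $M=n-1$.

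Two operations preserve tameness.

- *Cropping* fixes the bits outside an interval of slots and renumbers the rest. At newly fixed positions after the interval, condition 2 follows from condition 1.
- *Grouping* first crops so that $K$ divides $M+1$, and then requires each group of $K$ bits to be $U$ or $V$. The groups are the new slots. A position in new slot $T$ has old slot $TK+i$, where $i$ and its old type are determined by its new type.

### B.4 The MLP Layers

**Lemma B.3.** *If an activation is tame on a window of length $M\ge\mathrm{poly}$, then its image under a position-wise map is tame on a cropped window of length at least $M/\mathrm{poly}$. The same holds for condition 1 alone, and for $\mathrm{poly}$ maps applied side by side.*

*Proof.* Condition 2 follows from the Lipschitz bounds. Affine stages preserve condition 1.

On $[-2^b,2^b]$, each gate is within $2^{-b}$ of a piecewise polynomial with $\mathrm{poly}$ pieces of degree $\mathrm{poly}$. This is clear for the identity, ReLU and the square. GELU is that close to ReLU outside $[-b,b]$. It is also entire and bounded by $2^{O(b^2)}$ on $|\zeta|\le2b$, so Cauchy's estimate handles $[-b,b]$. The last gate is constant for $t\le0$. For $t\ge0$, apply Cauchy's estimate on each of the $O(b)$ intervals $2^i\theta\le t+\theta\le2^{i+1}\theta$.

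Over all types and coordinates, the nonconstant polynomials $f_\alpha$ meet the endpoints of these pieces at $\mathrm{poly}$ points. Crop to the longest run of slots between such points. There, each $f_\alpha$ stays in one piece, and we compose it with the polynomial for that piece. Repeat for each stage. ∎

### B.5 The Self-Attention Layers

**Lemma B.4.** *Let $\Lambda=1$ for the first block and $\Lambda=18\tau$ for later blocks. Suppose that the queries, keys and values of a block are tame on a window of length $M\ge\mathrm{poly}\cdot\Lambda$. Then grouping and cropping give a window of length at least $M/(\mathrm{poly}\cdot\sqrt\Lambda)$ on which all head outputs are tame.*

*Proof.* Inside the window, replace the queries, keys and values by their polynomials $\mathbf q_\alpha,\mathbf k_\alpha,\mathbf v_\alpha$. This changes the outputs negligibly. On $[0,M]$ the query and key polynomials have norm at most $3$, so every logit polynomial below has oscillation at most $18\tau$. In the first block we take the polynomials to be constant. In both cases the oscillation is at most $\Lambda$.

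For a given head and query position, write $\hat{\mathbf v}=(1,\mathbf v)$ and
$$N=\sum_je^{\tau\langle\mathbf q,\mathbf k_j\rangle}\hat{\mathbf v}_j,$$
summed over the visible positions. Let $Z$ be the first coordinate of $N$. The head output is read from $N/Z$, so we may change $N$ by $Z$ times a negligible amount.

By (1) and the hypothesis on $M$, we have the following for every $\mathbf q$ of norm at most $3$:

$(*)$ The function $\tau\langle\mathbf q,\mathbf k_\alpha(y)\rangle$ changes by at most $1$ when $y$ moves from a point of $[0,M]$ by a complex distance of at most $bK$.

Now group the window, and let $M'$ be its new length.

**Step 1: earlier groups may be replaced by $U$.** Consider a group that lies entirely before the query, with first old slot $y_0$. For an old type $\alpha$, put
$$f(\zeta)=e^{\tau\langle\mathbf q,\mathbf k_\alpha(y_0+\zeta)\rangle}\,\hat{\mathbf v}_\alpha(y_0+\zeta).\tag{3}$$
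The group contains a position of type $\alpha$. So $(*)$ shows that $\|f\|/Z$ is moderate on $|\zeta|\le2K$.

Apply Lemma B.2 and sum over types and groups. Replacing all groups before the query by $U$ changes $N$ by $Z$ times a negligible amount.

This proves condition 2. Indeed, the queries, keys and values after the window may first be replaced by those for the input in which every group is $U$.

**Step 2: a formula in the slot of the query.** Fix a head and a new type. At new slot $T\ge1$, the query is a polynomial $\mathbf q(T)$. Each position before the window contributes to $N$ a term $e^{s(T)}P(T)$, with $s$ and $P$ polynomials. So does each visible position in the query's own group.

By Step 1, the earlier groups contribute one sum for each new type $\beta$ belonging to $U$:
$$\sum_{t=0}^{T-1}F(t),\qquad F(t)=e^{s_\beta(T,t)}\hat{\mathbf v}_\beta(t),\qquad s_\beta(T,t)=\tau\langle\mathbf q(T),\mathbf k_\beta(t)\rangle.$$
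The Euler–Maclaurin formula, with Bernoulli numbers $B_i$, gives
$$\sum_{t=0}^{T-1}F(t)=\int_0^1T\,F(\nu T)\,d\nu+\sum_{i=1}^b\frac{B_i}{i!}\big(F^{(i-1)}(T)-F^{(i-1)}(0)\big)+\mathcal E,$$
where $\|\mathcal E\|\le4(2\pi)^{-b}\int_0^T\|F^{(b)}\|$.

Each real $t\in[0,T]$ corresponds to a point within $2K$ old slots of a visible position of the same old type as $\beta$. By $(*)$, therefore, $s_\beta(T,t)$ is within $1$ of an actual logit. By $(*)$ again, and Cauchy's bound for derivatives on discs of radius $b$, the vectors $e^{-s_\beta(T,t)}F^{(i)}(t)$ are moderate for all $i\le b$ and all real $0\le t\le T\le M'$. These vectors are polynomials in $(T,t)$. In particular, $\mathcal E/Z$ is negligible.

Up to $Z$ times a negligible error, $N$ therefore equals
$$\tilde N(T)=\int_\Omega e^{s_\omega(T)}P_\omega(T)\,d\omega.$$
Here $\Omega$ is a disjoint union of at most $n+\mathrm{poly}$ points and unit intervals, each of mass one. The polynomials $s_\omega,P_\omega$ do not depend on $w$. They have degree at most $D$, where $2\le D\le\mathrm{poly}$. On $[0,M']$, each $s_\omega$ has oscillation at most $\Lambda$ and each $P_\omega$ is moderate.

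Let $g(T)=\max_\omega s_\omega(T)$. We saw that each $s_\omega(T)$ is within $1$ of an actual logit. The converse also holds by $(*)$, since $U$ contains every old type. Hence
$$e^{g(T)-1}\le Z\le(n+1)\,e^{g(T)+1}.\tag{4}$$

**Step 3: choosing where to crop.** Let $R\le\mathrm{poly}$ be the number of pairs of a head and a new type. Let $G$ be the sum of their functions $g$. Its oscillation on $[0,M']$ is at most $R\Lambda$. Put
$$\Pi(T)=32R\Lambda\,(T/M'-\tfrac12)^2,$$
and let $T_0$ maximize $G-\Pi$ on $[0,M']$. Comparison with the midpoint gives $\Pi(T_0)\le R\Lambda$, so $|T_0-M'/2|<M'/4$.

For each pair, choose $s_*$ among its polynomials $s_\omega$ with $s_*(T_0)=g(T_0)$. Summing over pairs, we have on $[0,M']$
$$0\le\sum(g-s_*)\le\Psi,\qquad\text{where }\Psi=G(T_0)+\Pi-\Pi(T_0)-\sum s_*.$$
The polynomial $\Psi$ is nonnegative and vanishes at the interior point $T_0$, so $\Psi'(T_0)=0$. Its oscillation is at most $9R\Lambda$. By (1), $\Psi(T)\le1$ whenever
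$$|T-T_0|\le r:=\frac{M'}{6D^2\sqrt{R\Lambda}}.$$
This interval lies in $[1,M']$. On it, $0\le g-s_*\le1$ for every pair.

Now apply (2) to $s_\omega-s_*$, whose oscillation is at most $2\Lambda$. We get $\operatorname{Re}(s_\omega-s_*)\le3$ on the complex disc of radius $r$ about $T_0$. So the entire function $e^{-s_*}\tilde N$ is moderate on that disc. By Cauchy's estimate, it is $\approx$ a polynomial of degree $b$ for $|T-T_0|\le r/2$.

Crop to these slots. By (4), $e^{-1}\le e^{-s_*}Z\le e^2(n+1)$ on them. Thus $e^{-s_*}N\approx e^{-s_*}\tilde N$, and $e^{-s_*}N$ satisfies condition 1.

It remains to divide this vector by its first coordinate. That is a position-wise map, because $1/t$ is the square of $(\mathrm{ReLU}(t-\frac14)+\frac14)^{-1/2}$ for $t\ge\frac14$. Lemma B.3 now gives condition 1 for all head outputs. ∎

### B.6 The Last Block

*Proof of Theorem 5.2.* Apply Lemmas B.3 and B.4 through the first $L-1$ blocks. The first block costs a factor $\mathrm{poly}$ in length. When we reach the attention layer of block $\ell\ge2$, the window has length
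$$M\ge\frac{n}{\mathrm{poly}\cdot\tau^{(\ell-2)/2}}\ge\frac{S^C\,\tau^{(L+1-\ell)/2}}{\mathrm{poly}}.$$
For large $C$ and $\ell\le L-1$, this meets the hypothesis of Lemma B.4. At $\ell=L$ we obtain a window with $M\ge\mathrm{poly}\cdot\sqrt\tau$ on which the incoming states, queries, keys and values are tame.

Let $y_0=\lfloor M/2\rfloor$. Put $U$ in slots $y_0,\dots,y_0+K-1$, the bit $1$ in slots $y_0\pm(2K+1)$, and the bit $0$ elsewhere. This defines $x$. Replacing $U$ by $V$ defines $x'\ne x$.

Consider a head of block $L$ at the last position of $\triangleright xz$ and of $\triangleright x'z$. By tameness, we may use the same query on both strings, the same keys and values outside the window, and the polynomials inside it.

Let $\alpha$ be a type with bit $\sigma$. Both strings have positions of type $\alpha$ in slots $y_0\pm(2K+\sigma)$. Apply (2) with $r=2K+\sigma$ and $\Lambda=18\tau$ to the exponent in (3). Its real part on $|\zeta|\le2K$ exceeds an actual logit by at most $2$. So $\|f\|/Z$ is moderate there.

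By Lemma B.2, summed over types, the head outputs on the two strings differ negligibly. Hence so do the scores. ∎

## C Random Inputs [Proof of Theorem 5.4]

### C.1 Notation

In this appendix $x$ is uniform in $\{0,\dots,9\}^n$, and *whp* means with probability $1-o(1)$. All activations and Lipschitz constants are at most $n^{O(1)}$. We keep the notation $N,Z,\hat{\mathbf v}$ from Section B.5.

For a word $u$, consider the function that counts the occurrences of $u$ as a subsequence of a digit string. Let $\mathcal P_D$ be the span of these functions over $|u|\le D$. These spaces have three closure properties.

- **Products:** $\mathcal P_D\cdot\mathcal P_{D'}\subseteq\mathcal P_{D+D'}$. To see this, classify pairs of occurrences by their union.
- **Shifts:** if $F\in\mathcal P_D$ and $p$ is fixed, then $w\mapsto F(pw)$ lies in $\mathcal P_D$.
- **Sums:** if $F_0,\dots,F_9\in\mathcal P_D$, then $w\mapsto\sum_jF_{w_j}(w_{<j})$ lies in $\mathcal P_{D+1}$.

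### C.2 A Stability Lemma

**Lemma C.1.** *For all $D$ and $\delta>0$, there are $H$ and $m_0$ with the following property. Let $m\ge m_0$, $1\le m'\le m/2$ and $F\in\mathcal P_D$. Choose $w\in\{0,\dots,9\}^m$ and $i\in\{0,\dots,\lfloor m/2\rfloor\}$ uniformly and independently. Then with probability at least $1-\delta$,*
$$\max_{0\le j\le m'}|F(w_{\le i+j})-F(w_{\le i})|\le H\sqrt{m'/m}\;|F(w_{\le i})|.$$

*Proof.* Let $\chi_0=1,\chi_1,\dots,\chi_9$ be orthonormal functions of a uniform digit. Put $\xi^0_l=1/m$, and $\xi^a_l=\chi_a(w_l)/\sqrt m$ for $a\ge1$. Define
$$I_\emptyset=1,\qquad I_{ua}(j)=\sum_{l\le j}I_u(l-1)\,\xi^a_l.$$
The $I_u$ with $|u|\le D$ span $\mathcal P_D$. By scaling, we may assume that $F=\sum c_uI_u$ with $\sum c_u^2=1$.

Induction on $|u|$ gives $\mathbb E\,I_u(j)^2\le1$ for $j\le m$. Here we use the triangle inequality when $a=0$, and orthogonality of martingale increments otherwise. The same argument, with Doob's inequality, gives
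$$\mathbb E\max_{j\le m'}|I_u(i+j)-I_u(i)|^2\le4m'/m.$$
So the left side in the lemma is $O_{D,\delta}(\sqrt{m'/m})$ with probability at least $1-\delta/2$.

It remains to find $\eta>0$ such that $\Pr(|F(w_{\le i})|\le\eta)\le\delta/2$ for all large $m$ and all unit coefficient vectors. Suppose there is none. Then there is a sequence of counterexamples with $m\to\infty$ and $\eta\to0$, whose coefficients converge to a unit vector $(c_u^*)$.

We use two standard results.

- The processes $I_u(\lfloor tm\rfloor)$ converge jointly in law to the iterated Itô integrals $J_u(t)$ of $(t,B^1_t,\dots,B^9_t)$, where $B$ is standard Brownian motion. This follows from Donsker's theorem and the convergence theorem for stochastic integrals of Kurtz and Protter (1991).
- A random variable in a finite sum of Wiener chaoses is either almost surely constant or has a density (Shigekawa, 1980).

By the first result, $X=\sum c_u^*J_u$ satisfies $\Pr(X(t)=0)\ge\delta/2$ for $t$ uniform in $[0,\frac12]$.

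However, $X$ is not the zero process, by uniqueness of the Itô decomposition and induction on $D$. By Brownian scaling, $\mathbb E\,X(t)^2$ is then a nonzero polynomial in $\sqrt t$, so it is positive for all but finitely many $t$. For such $t$, the second result gives $\Pr(X(t)=0)=0$. This is a contradiction. ∎

### C.3 Random Windows

A *window* is now an interval $(s,s+m]$ of input positions, initially $(0,n]$. To *refine* it to a prescribed length $m'\le m/2$, we add to $s$ an independent uniform offset in $\{0,\dots,\lfloor m/2\rfloor\}$. The *past* of a window consists of $x_{\le s}$ and the offsets chosen so far. Given the past, the content of the window is uniform. All our windows will have length at least $n^{\varepsilon/2}$, so whp they contain all ten digits.

A scalar activation $h$ is *regular* on the window if the following holds for every constant $A'$. There are a constant $D$ and functions $F_0,\dots,F_9\in\mathcal P_D$, determined by the past, such that whp
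$$|h_j-F_{x_j}(x_{s+1}\cdots x_{j-1})|\le n^{-A'}\quad\text{for all }j\text{ in the window.}$$
A vector activation is regular if its coordinates are. The token embedding is regular. Since $A'$ is arbitrary, losing a factor $n^{O(1)}$ in the error does no harm.

Refining preserves regularity, by closure under shifts. Moreover, Lemma C.1 applies conditionally on the old past. It shows that whp the shifted functions satisfy
$$|F_a(x_{s+1}\cdots x_{j-1})-F_a(\emptyset)|\le\rho\,|F_a(\emptyset)|,\qquad\rho=\sqrt{m'/m}\,\log n,\tag{5}$$
for all digits $a$ and all $j$ in the new window. Fix a small constant $\kappa>0$.

**Position-wise maps.** Affine stages and squares preserve regularity. Before a stage with any other gate, refine so that the length shrinks by a factor $n^{3\kappa}$. Then $\rho\le n^{-\kappa}$, and we treat the gates as follows.

- For ReLU, (5) shows that each $F_a$ keeps its sign.
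- The inverse square root is constant if $F_a(\emptyset)\le0$. Otherwise, expand it in powers of $(F_a-F_a(\emptyset))/(F_a(\emptyset)+\theta)$, which has size at most $n^{-\kappa}$.
- If $|F_a(\emptyset)|>\log n$, then GELU agrees with ReLU up to $n^{-\omega(1)}$. Otherwise, use its Taylor expansion about $F_a(\emptyset)$, with an increment of at most $n^{-\kappa}\log n$.

In each expansion, a constant number of terms gives any desired inverse-polynomial accuracy. Closure under products then shows that the output is regular.

**Attention.** Suppose that the queries, keys and values of a block are regular, and replace them in the window by their approximating functions. In the first block these functions are constant. In a later block, refine so that the length shrinks by a factor $\tau^2n^{3\kappa}$.

Queries and keys have norm at most $1$, so (5) gives whp
$$\mathbf q_j=\mathbf q^\circ_{x_j}+\Delta\mathbf q_j,\qquad\mathbf k_j=\mathbf k^\circ_{x_j}+\Delta\mathbf k_j,\qquad\|\Delta\mathbf q_j\|,\|\Delta\mathbf k_j\|=O(n^{-\kappa}/\tau).\tag{6}$$
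The vectors $\mathbf q^\circ_a,\mathbf k^\circ_a$ have norm $O(1)$ and are determined by the past. Keys and values before the window are also determined by the past, and there we set $\Delta\mathbf k_j=0$.

Each weight $e^{\tau\langle\mathbf q_i,\mathbf k_j\rangle}$ is now a product of two factors. The first is determined by the past and the digits at $i$ and $j$. The second is $e^{\delta_{ij}}$, where $\delta_{ij}=O(n^{-\kappa})$ is a polynomial in $\Delta\mathbf q_i$ and $\Delta\mathbf k_j$.

Truncate the series for $e^{\delta_{ij}}$ at a constant order, expand into monomials, and sum over $j\le i$. By closure under products and sums,
$$N_i=G_{x_i}(x_{s+1}\cdots x_{i-1})+O(n^{-A'}Z_i)$$
for any prescribed $A'$, where the coordinates of $G_0,\dots,G_9$ lie in some $\mathcal P_D$.

Refine once more, by a factor $n^{3\kappa}$. By Lemma C.1, whp the first coordinate of each $G_a$ stays within a factor $1\pm n^{-\kappa}$ of its initial value. That value is nonzero because $Z_i>0$. Expanding the reciprocal as a geometric series shows that $N_i/Z_i$ is regular.

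There are constantly many refinements, and only $L-1$ of them involve $\tau$. For small $\kappa$, the final length therefore satisfies
$$m\ge n^{1-O(\kappa)}\tau^{-2(L-1)}\ge n^{\varepsilon/2}.$$

### C.4 Counting Correct Answers

*Proof of Theorem 5.4.* Fix a large $A'$. Given the past of the final window, call its content $w$ *good* if two things hold for every head of every block. First, the keys and values in the window are within $n^{-A'}$ of their approximating functions. Second, the approximating keys satisfy (6). By causality, this is a property of the past and $w$ alone. By Section C.3, it holds whp.

Take any query $\mathbf q$ of norm at most $1$ at a position after the window. For good $w$, the window's contribution to $N$ is, up to an error $n^{-A'+O(1)}Z$,
$$\sum_je^{\tau\langle\mathbf q,\mathbf k^\circ_{w_j}\rangle}\,E\big(\tau\langle\mathbf q,\Delta\mathbf k_j\rangle\big)\,\hat{\mathbf v}_j.$$
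Here $E$ is a Taylor polynomial of the exponential of constant degree, and $\Delta\mathbf k_j,\hat{\mathbf v}_j$ stand for the approximating functions. As a function of $w$, each coordinate of this sum lies in $\mathcal P_{D'}$, for a constant $D'$ independent of $\mathbf q$.

Now take two good contents with the same past and the same counts of all subsequences of length at most $D'$. Follow them by any common continuation. By induction over the blocks, the states at every position after the window differ by at most $n^{-A'+O(1)}$.

Choose $A'$ so that the scores differ by less than $n^{-A}/2$. If one of the two inputs is answered with margin $n^{-A}$, then the network generates the same text on the other, and is wrong there.

Finally, condition on the past and on the digits after the window. The content is uniform among $10^m$ strings, and its subsequence counts take at most $(m+1)^{O(1)}$ joint values. For each value, at most one good content is answered with margin $n^{-A}$. The success probability is therefore at most
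$$o(1)+(m+1)^{O(1)}\,10^{-m}=o(1).\qquad∎$$
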